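# A Short Proof of Lossless Convex Synthesis for Accelerated Gradient Algorithms Using Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Gramlich, Ebenbauer and Scherer that gradient algorithms for optimization and saddle point problems can be designed by linear matrix inequalities with no loss relative to the Lyapunov analysis. The original proof brings the algorithm into special coordinates, which in general exist only after a perturbation into general position. We instead write down a solution of the synthesis inequality, whose main block is a Gram matrix plus a small multiple of the identity. No rank condition arises, so the result extends to algorithms of arbitrary state dimension. The accompanying convergence guarantee is derived from a single inequality for convex conjugates.

## I. Introduction

A first-order method with constant coefficients is a linear system in feedback with a gradient, so its convergence rate can be certified with tools from robust control. For a given method, integral quadratic constraints (IQCs) lead to a linear matrix inequality (LMI) [2]. Design is harder, because the unknown method multiplies the unknown certificate. For scalar curvature bounds, this obstacle was treated by elimination and matrix completion in [3], and by the Youla parameterization in [4]. Recent work covers networked [5] and time-varying [6] problems.

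Gramlich, Ebenbauer and Scherer [1] allow matrix-valued, possibly indefinite curvature bounds, and hence saddle point problems. Their main result [1, Theorem 14] states that the non-convex analysis conditions are solvable exactly when a certain synthesis LMI is. By [1, Theorem 13], the resulting algorithm converges at the prescribed rate.

In this paper we prove both statements without using any result of [1]. First, we pass from analysis to synthesis by an explicit formula, with no change of coordinates and no general position argument. The formula also shows that, for functions of $d$ variables, every rate certified by the analysis conditions in some state dimension is certified in dimension $3d$. Second, we obtain the critical point directly from the analysis inequality. The ten preparatory results behind the convergence theorem in [1] are thereby replaced by one lemma. Section III-C identifies the ingredients taken from earlier work.

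## II. Problem statement and preliminary results

### A. Notation

For any symmetric matrix $Q$, we write $\|v\|_Q^2=v^TQv$. Norms without a subscript are Euclidean or spectral, $Q^\dagger$ is the Moore–Penrose inverse, and $\prec,\preceq$ refer to the Loewner order. A tuple $(x,w)$ of vectors is a stacked column, and $*$ marks blocks determined by symmetry. For $n\ge3d$, the matrices $J_1,J_2,J_3\in\mathbb R^{d\times n}$ are the first three block rows of $I_n$. In particular, $J_2J_1^T=0$.

### B. Problem statement

An algorithm of *order* $N$ is an iteration
$$x_{k+1}=Ax_k+B\nabla f(Cx_k) \tag{1}$$
with $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times d}$ and $C\in\mathbb R^{d\times N}$. Given symmetric matrices $M\preceq L$, the class $S(M,L)$ consists of those $f\in C^1(\mathbb R^d)$ with
$$\tfrac12\|y-z\|_M^2\le f(y)-f(z)-\nabla f(z)^T(y-z)\le\tfrac12\|y-z\|_L^2\qquad\text{for all }y,z. \tag{2}$$

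**Problem 1.** Given $\rho\in[0,1[$, find $(A,B,C)$ with the following property. Every $f\in S(M,L)$ admits $x^*$ and $c\ge0$ such that $\nabla f(Cx^*)=0$ and all trajectories of (1) obey $\|x_k-x^*\|\le c\rho^k\|x_0-x^*\|$.

Throughout, we put
$$\widetilde A=A+BMC,\qquad \widetilde L=L-M,$$
and $\Pi$ is the orthogonal projector onto $\ker\widetilde L$. We take $M$ to be non-singular. This is no restriction, since the analysis conditions (7) below imply it and the synthesis constraints (9) presuppose it.

### C. A property of the class $S(M,L)$

For $f\in S(M,L)$, the function $g(z)=f(z)-\frac12\|z\|_M^2$ belongs to $S(0,\widetilde L)$ and is therefore convex. We use two textbook facts about its conjugate $g^*(w)=\sup_z\,(w^Tz-g(z))$ [7, Theorems 12.2, 23.5 and 25.1]. It is convex and lower semicontinuous, and
$$w=\nabla g(z)\iff z\in\partial g^*(w)\iff g(z)+g^*(w)=w^Tz.$$

**Lemma 1 (Fenchel–Young inequality with remainder).** *If $g^*(w)<\infty$, then for all $z$*
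$$\Pi(w-\nabla g(z))=0,\qquad g(z)+g^*(w)-w^Tz\ge\tfrac12\|w-\nabla g(z)\|^2_{\widetilde L^\dagger}. \tag{3}$$
*In particular, $\Pi\nabla g$ is constant, and for all $z,y$*
$$D(z,y):=g(z)-g(y)-\nabla g(y)^T(z-y)-\tfrac12\|\nabla g(z)-\nabla g(y)\|^2_{\widetilde L^\dagger}\ge0. \tag{4}$$

## III. Main results

Fix $\rho\in[0,1[$, $\lambda\in[0,\rho^2]$ and $r\in\mathbb R$. None of our constructions changes these numbers.

### A. Lyapunov functions and analysis

For a critical point at the origin, the Lyapunov functions of [1] are
$$V(x)=\|(x,\nabla g(Cx))\|_P^2+D(Cx,0),\qquad P=P^T=\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix}, \tag{5}$$
with diagonal blocks of sizes $N$ and $d$. Their decrease is governed by the following quadratic form in $(x,w,v)\in\mathbb R^{N+2d}$, where $x^+=\widetilde Ax+Bw$:
$$\begin{aligned}q(x,w,v)={}&\|(x^+,v)\|_P^2-\rho^2\|(x,w)\|_P^2-r\|\Pi w\|^2-r\|\Pi v\|^2\\&+v^T\big(Cx^+-\lambda Cx-\widetilde L^\dagger(v-\lambda w)\big).\end{aligned} \tag{6}$$
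The matrix of $q$ is the left-hand side of [1, (7)]. Thus the *analysis conditions* of [1] read
$$P\succ0,\qquad q\text{ is negative definite},\qquad CE=I_d\ \text{ for }\ E:=(\widetilde A-I_N)^{-1}BM. \tag{7}$$
Since $q(x,0,0)=\|\widetilde Ax\|_{P_{11}}^2-\rho^2\|x\|_{P_{11}}^2$, the first two conditions imply that $\rho>0$ and that $\widetilde A-I_N$ is invertible.

**Theorem 2 (Analysis; [1, Theorem 13]).** *If (7) holds for some $P$, then $(A,B,C)$ solves Problem 1.*

### B. Convex synthesis

Let $n\ge3d$. The synthesis variables are $\hat A\in\mathbb R^{n\times n}$, $\hat B\in\mathbb R^{n\times d}$, $\hat C\in\mathbb R^{d\times n}$ and a symmetric $\hat P\in\mathbb R^{(n+d)\times(n+d)}$. The *synthesis conditions* of [1] are the LMI
$$\mathcal S:=\begin{pmatrix}
-\rho^2\hat P_{11}&-\rho^2\hat P_{12}&*&*&*\\
-\rho^2\hat P_{21}&-\rho^2\hat P_{22}-r\Pi&*&*&*\\
\frac12J_2\hat A-\frac\lambda2\hat C&\frac12J_2\hat B+\frac\lambda2\widetilde L^\dagger&-\widetilde L^\dagger-r\Pi&*&*\\
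\hat A&\hat B&\hat P_{12}&-\hat P_{11}&-\hat P_{12}\\
J_3\hat A&J_3\hat B&\hat P_{22}&-\hat P_{21}&-\hat P_{22}
\end{pmatrix}\prec0 \tag{8}$$
and the constraints
$$\hat B=(\hat A-\hat P_{11})J_1^TM^{-1},\qquad \hat C=J_2\hat P_{11},\qquad \hat P_{21}=J_3\hat P_{11},\qquad \hat CJ_1^T=I_d. \tag{9}$$

One identity connects $\mathcal S$ with $q$ and serves both directions of the main theorem.

**Lemma 3 (Completion of the square).** *Let $(A,B,C)$ and $P=P^T$ be of order $N$. Let $T\in\mathbb R^{N\times n}$, of any rank, satisfy $J_2T^TP_{11}=C$ and $J_3T^TP_{11}=P_{21}$. Form $\mathcal S$ from*
$$\hat A=T^TP_{11}\widetilde AT,\quad \hat B=T^TP_{11}B,\quad \hat C=CT,\quad \hat P=\begin{pmatrix}T^TP_{11}T&T^TP_{12}\\P_{21}T&P_{22}\end{pmatrix}. \tag{10}$$
*Then, for all $\zeta=(x,w,v,y,u)$ partitioned like $\mathcal S$,*
$$\zeta^T\mathcal S\zeta=q(Tx,w,v)-\|(Ty-\widetilde ATx-Bw,\ u-v)\|_P^2. \tag{11}$$

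**Theorem 4 (Lossless synthesis).** *For $n\ge3d$, the following are equivalent.*

i) *The analysis conditions (7) have a solution $(A,B,C,P)$ of order $n$.*

ii) *The analysis conditions (7) have a solution of some order $N$.*

iii) *The synthesis conditions (8), (9) have a solution.*

*A solution in iii) gives a solution in i), and hence of Problem 1, by*
$$P=\hat P,\qquad C=\hat C,\qquad B=\hat P_{11}^{-1}\hat B,\qquad A=\hat P_{11}^{-1}\hat A-BMC. \tag{12}$$
*Conversely, given a solution in ii), put $T=\begin{pmatrix}E&P_{11}^{-1}C^T&P_{11}^{-1}P_{12}&0\end{pmatrix}\in\mathbb R^{N\times n}$. For every sufficiently small $\varepsilon>0$, a solution in iii) is*
$$\hat P_{11}=T^TP_{11}T+\varepsilon I_n,\qquad \hat A=T^TP_{11}\widetilde AT,\qquad \hat P_{22}=P_{22}, \tag{13}$$
*with $\hat B$, $\hat C$ and $\hat P_{21}=\hat P_{12}^T$ defined by the first three equations of (9).*

Quantifying over $\lambda$ and $r$, the equivalence of i) and iii) together with (12) is exactly [1, Theorem 14]. Indefinite $M$ and singular $\widetilde L$ are included. Statement ii) is additional.

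### C. Comparison to earlier approaches

The three block columns of $T$ come from [1]. There $T$ is a state transformation and must be invertible, although these columns can be linearly dependent (see Section IV). The proof in [1] therefore perturbs $P_{11}$ and $P_{21}$ until the $3d$ columns are independent, a step asserted there without details. It then completes the columns to a basis and transforms both the algorithm and the certificate.

Our observation is that the synthesis variables (10) do not contain $T^{-1}$, so none of these steps is needed. Identity (11) is the Schur complement step of [1] in a form valid for $T$ of any size and rank, and it gives $\mathcal S\preceq0$ immediately. The same term $\varepsilon I_n$ then gives strictness for every algorithm, by the elementary semidefinite case of Finsler's lemma [8]. Rectangular congruences are familiar from passivity-preserving model reduction [9], and Gram matrices from performance estimation [10]. Order-independent conditions for scalar bounds, with different LMIs, appear in [3], [4].

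In Theorem 2, the function (5) and the weights in its decrease estimate are those of [1]. They correspond to the weighted off-by-one IQC of [2]. Inequality (4) is the matrix form [1, Lemma 2] of the usual interpolation inequality [10].

The saving in this theorem lies in the existence of a critical point. In [1], existence rests on five equivalent characterizations of admissible pairs $(M,L)$, a congruence lemma and a contraction in a specially constructed norm. We evaluate $q$ at a steady state and minimize a dual function. This is the dual least action principle of Clarke and Ekeland, used for convex perturbations of indefinite quadratic forms in [11].

## IV. Example

Gradient descent already produces a rank-deficient $T$. Take $d=N=1$, $M=1$, $L=3$, $\rho^2=\frac34$, $\lambda=r=0$ and
$$A=C=1,\qquad B=-\tfrac12,\qquad P=\begin{pmatrix}1&-\frac12\\-\frac12&\frac25\end{pmatrix}\succ0.$$
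Then $\widetilde A=\frac12$, $E=1$, and
$$q=-\tfrac12x^2+\tfrac14xw-\tfrac1{20}w^2-\tfrac1{10}v^2$$
is negative definite, so (7) holds.

For $n=3$ we obtain $T=\begin{pmatrix}1&1&-\frac12\end{pmatrix}$. Padding the algorithm with two decoupled states only adds zero rows to $T$, so it does not become a state transformation. Formula (13) nevertheless applies as it stands:
$$\hat P_{11}=T^TT+\varepsilon I_3,\qquad \hat A=\tfrac12T^TT,\qquad \hat P_{22}=\tfrac25.$$

## V. Conclusion

The synthesis conditions of [1] are lossless because an analysis certificate of any order yields Gram matrices that satisfy them non-strictly, and a multiple of the identity makes the inequality strict. Consequently, orders above $3d$ cannot improve the certified rate. The analysis inequality also supplies the critical point to which the designed algorithm converges.

## Appendix: Proofs

Parts A and B prove the convergence guarantee. Parts C–E prove the equivalence in Theorem 4 and can be read on their own.

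### A. Proof of Lemma 1

Put $e=w-\nabla g(z)$. For every $h$, the upper bound in (2), applied to $g\in S(0,\widetilde L)$, gives
$$g^*(w)\ge w^T(z+h)-g(z+h)\ge w^Tz-g(z)+e^Th-\tfrac12\|h\|^2_{\widetilde L}.$$
For $h=\widetilde L^\dagger e+t\Pi e$, the last two terms equal $\frac12\|e\|^2_{\widetilde L^\dagger}+t\|\Pi e\|^2$. Since $t\in\mathbb R$ is arbitrary, (3) follows. The remaining claims are the case $w=\nabla g(y)$, where $g^*(w)=w^Ty-g(y)$. ∎

### B. Proof of Theorem 2

*Step 1 (a critical point exists).* For $0\ne w\in\ker\Pi$, put $x=-EM^{-1}w$. Then $x^+=x$ and $Cx=-M^{-1}w$, so
$$0>q(x,w,w)=(1-\rho^2)\|(x,w)\|_P^2-(1-\lambda)\,w^T(M^{-1}+\widetilde L^\dagger)w.$$
Hence $M^{-1}+\widetilde L^\dagger$ is positive definite on $\ker\Pi$.

The function $\varphi(w)=g^*(w)+\frac12w^TM^{-1}w$ is lower semicontinuous and finite at $\nabla g(0)$. By (3) with $z=0$, it equals $+\infty$ outside the affine space $\nabla g(0)+\ker\Pi$, and
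$$\varphi(w)\ge\tfrac12\|w-\nabla g(0)\|^2_{\widetilde L^\dagger}+\tfrac12w^TM^{-1}w-g(0).$$
The right-hand side is coercive on that space, so $\varphi$ has a minimizer $w^*$.

Put $z^*=-M^{-1}w^*$. For $g^*(w)<\infty$ and $t\downarrow0$, convexity of $g^*$ gives
$$0\le\frac{\varphi(w^*+t(w-w^*))-\varphi(w^*)}{t}\le g^*(w)-g^*(w^*)-(w-w^*)^Tz^*+O(t).$$
Thus $z^*\in\partial g^*(w^*)$, which means $\nabla g(z^*)=w^*$. Therefore $\nabla f(z^*)=w^*+Mz^*=0$.

*Step 2 (normalization).* Put $x^*=Ez^*$. From $CE=I_d$ and $(\widetilde A-I_N)E=BM$ we get $Cx^*=z^*$ and $Ax^*=x^*$. So $x_k-x^*$ obeys (1) for the function $f(\cdot+z^*)-f(z^*)\in S(M,L)$. We may therefore assume $x^*=0$, $g(0)=0$ and $\nabla g(0)=0$. Lemma 1 then gives $\Pi\nabla g\equiv0$.

*Step 3 (decrease).* For a state $x$, put $z=Cx$ and $w=\nabla g(z)$. The next iterate is $x^+=\widetilde Ax+Bw$. With $z^+=Cx^+$ and $v=\nabla g(z^+)$, expanding (4) yields
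$$\begin{aligned}v^T\big(z^+-\lambda z-\widetilde L^\dagger(v-\lambda w)\big)&=D(z^+,0)-\lambda D(z,0)+(1-\lambda)D(0,z^+)+\lambda D(z,z^+)\\&\ge D(z^+,0)-\rho^2D(z,0).\end{aligned}$$
Since $\Pi w=\Pi v=0$, it follows that $V(x^+)-\rho^2V(x)\le q(x,w,v)\le0$.

Finally, $D(z,0)$ and $\frac12\|w\|^2_{\widetilde L^\dagger}$ are non-negative, and their sum is $g(z)\le\frac12\|Cx\|^2_{\widetilde L}$. Also $\|w\|^2\le\|\widetilde L\|\,\|w\|^2_{\widetilde L^\dagger}$, because $\Pi w=0$. Hence $\alpha\|x\|^2\le V(x)\le\beta\|x\|^2$ with $\alpha=\lambda_{\min}(P)>0$ and some constant $\beta$. This gives $\|x_k\|\le\sqrt{\beta/\alpha}\,\rho^k\|x_0\|$. ∎

### C. Proof of Lemma 3

Put $p=\widetilde ATx+Bw$. Then $\hat Ax+\hat Bw=T^TP_{11}p$, and $J_2,J_3$ map this vector to $Cp$ and $P_{21}p$. Split $\mathcal S$ after its third block row and column. The upper left, off-diagonal and lower right parts contribute, in this order,
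$$\zeta^T\mathcal S\zeta=\big[q(Tx,w,v)-\|(p,v)\|_P^2\big]+2(Ty,u)^TP\,(p,v)-\|(Ty,u)\|_P^2.$$
This is (11). ∎

### D. Proof of Theorem 4

i) ⇒ ii): Take $N=n$.

ii) ⇒ iii): The matrix $T$ of the theorem satisfies the hypotheses of Lemma 3, and $TJ_1^T=E$. The variables (10) satisfy (9), because
$$(\hat A-\hat P_{11})J_1^T=T^TP_{11}(\widetilde A-I_N)E=\hat BM,$$
$$J_2\hat P_{11}=CT,\qquad J_3\hat P_{11}=P_{21}T,\qquad \hat CJ_1^T=CE=I_d.$$
They are therefore the variables (13) at $\varepsilon=0$. For $\varepsilon>0$, the first three constraints hold by definition, and the fourth persists because $J_2J_1^T=0$.

The variables are affine in $\varepsilon$, so $\mathcal S=\mathcal S_0+\varepsilon\mathcal S_1$. By (7) and (11), $\mathcal S_0\preceq0$, and $\zeta^T\mathcal S_0\zeta=0$ forces $w=v=u=0$. On vectors $\zeta=(x,0,0,y,0)$, the form of $\mathcal S$ is $-\rho^2x^T\hat P_{11}x+2y^T\hat Ax-y^T\hat P_{11}y$. Hence
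$$\zeta^T\mathcal S_1\zeta=-\rho^2\|x\|^2-\|y\|^2,$$
which is negative for $\zeta\neq0$ because $\rho>0$. By Lemma 5 below, $\mathcal S\prec0$ for all small $\varepsilon>0$.

iii) ⇒ i): The lower right corner of (8) gives $\hat P\succ0$, so (12) is defined. By (9), Lemma 3 applies with $T=I_n$. Setting $y=\widetilde Ax+Bw$ and $u=v$ in (11) shows that $q$ is negative definite. In particular, $\widetilde A-I_n$ is invertible. The first constraint in (9) reads $BM=(\widetilde A-I_n)J_1^T$. Thus $E=J_1^T$, and the last constraint is $CE=I_d$. ∎

### E. Auxiliary result

**Lemma 5 (Finsler's lemma, semidefinite case).** *Let $\mathcal S_0\preceq0$ and $\mathcal S_1$ be symmetric. Suppose that $\zeta^T\mathcal S_1\zeta<0$ whenever $\zeta\ne0$ and $\zeta^T\mathcal S_0\zeta=0$. Then $\mathcal S_0+\varepsilon\mathcal S_1\prec0$ for all small $\varepsilon>0$.*

*Proof.* On the compact set of unit vectors with $\zeta^T\mathcal S_1\zeta\ge0$, we have $\zeta^T\mathcal S_0\zeta\le-\delta$ for some $\delta>0$. There it suffices that $\varepsilon\|\mathcal S_1\|<\delta$. On all other unit vectors, every $\varepsilon>0$ works. ∎
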